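# SketchSign: The Price of Bounded Memory in Online Locally Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A device that reports a data stream under local differential privacy (LDP) must answer before it sees the future, and may be unable to store the past. Wang, Li, Xin and Yang showed that neither constraint hurts the error rate for sparse ternary streams. We determine the worst-case cost of the two constraints over all domains.

Consider mean estimation for streams of length $T$ from any compact domain, under pure $\epsilon$-LDP with $\epsilon\le1$ and $n\ge T^4/\epsilon^2$ users. For every $M\ge C\ln^8(nT)$, we give a real-time public-coin protocol in which each user keeps $M$ bits. Its mean squared error is within a factor $O(1+\log T/\log M)$ of the best offline protocol, even an interactive one with unlimited memory. For $\epsilon\ge1/M$, we prove that this factor is necessary on an explicit domain of nearly periodic streams, even with full interaction. In this regime, with constant $\epsilon$ and polynomial $n$, the offline rate is therefore attainable online on every domain exactly when $M=T^{\Omega(1)}$.

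## 1 INTRODUCTION

Telemetry systems follow a population over time. Under LDP, each user randomizes her own reports, and a single budget $\epsilon$ has to cover her whole stream. Her device faces two constraints that an offline randomizer does not.

(1) **Real-time reports.** The estimate for timestamp $t$ is due at timestamp $t$.

(2) **Bounded memory.** Only a short private state survives from one timestamp to the next.

Wang, Li, Xin and Yang [1] meet both constraints for $d$-dimensional binary streams with few changes. Their protocol subtracts a stored value from the current one, and passes the sparse residues to a streamable mechanism, ExSub, which has the optimal offline rate. It uses $O(d)$ memory. They close by asking about the gap between online and offline estimation for other problems, and name streams of bounded $\ell_2$-norm as an example.

For a general domain, the residues are the obstacle. The optimal offline mechanism first applies a linear map adapted to the domain [7, 8]. This map can be made triangular, but its $t$-th output may still depend on every earlier value. It is unclear whether a small device can approach the offline error within even a modest power of $T$.

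### 1.1 Our Contributions

Let $\mathrm{Err}_{\rm off}(\mathcal X)$ be the minimax mean squared error (MSE) of offline $\epsilon$-LDP protocols on a domain $\mathcal X$. Let $\mathrm{Err}_M(\mathcal X)$ be that of online protocols with $M$ bits of private state per user. Both classes allow full interaction and biased estimators. Public read-only information is not charged to memory. Section 3 gives the definitions.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold whenever $T\ge2$, $0<\epsilon\le1$, $n\ge T^4/\epsilon^2$ and $M\ge C\ln^8(nT)$.*

*(i) Every compact $\mathcal X\subset\mathbb R^T$ satisfies*
$$\mathrm{Err}_M(\mathcal X)\le C\Big(1+\frac{\log T}{\log M}\Big)\mathrm{Err}_{\rm off}(\mathcal X),$$
*and a non-interactive public-coin protocol achieves this bound.*

*(ii) There is a compact $\mathcal X_T\subset\mathbb R^T$, depending only on $T$, such that if also $\epsilon\ge1/M$, then*
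$$\mathrm{Err}_M(\mathcal X_T)\ge c\Big(1+\frac{\log T}{\log M}\Big)\mathrm{Err}_{\rm off}(\mathcal X_T)>0 .$$

A $d$-dimensional stream is read one coordinate at a time, which replaces $T$ by $dT$. The result has three parts, compared with earlier work in Table 1.

- **A protocol for every domain.** SketchSign runs an arbitrary factorization in real time from a small linear sketch. Polylogarithmic memory loses at most a factor $O(\log T/\log\log T)$. The error bound holds for all $n$. A large population is needed only for the comparison with all offline protocols.
- **A matching lower bound.** A device that must hide a periodic pattern too long to remember can barely react to departures from it. Periods of very different lengths then contribute separately to the error.
- **The source of the loss.** Either constraint alone costs only a constant factor. The unbounded gap arises from their combination.

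One component of the protocol also settles the $\ell_2$ example of [1] up to a constant factor, for $\epsilon\le1$, with $O(\log T)$ bits.

**Table 1: Mean estimation for $\epsilon\le1$.** The domain parameter $\Gamma$ is defined in Section 3.2. The last row assumes the conditions of Theorem 1.1(ii).

| result | domain | online? | user memory | MSE $\times\,n\epsilon^2$ |
|---|---|---|---|---|
| SaO$_2$ [1] | binary, $s$ changes | ✓ | $O(d)$ words | $O(dTs\log^2T)$ |
| Nikolov–Tang [8] | any | ✗ | unrestricted | $O(\Gamma^2)$ |
| Proposition 5.4 | any | ✗ | $O(\log^2 nT)$ bits | $O(\Gamma^2)$ |
| Theorem 5.3 | any | ✓ | $M\ge C\ln^8 nT$ bits | $O((1+\frac{\log T}{\log M})\Gamma^2)$ |
| Theorem 6.2 | $\mathcal X_T$ | ✓ | $M$ bits | $\Omega((1+\frac{\log T}{\log M})\Gamma^2)$ |

### 1.2 Organization

Section 2 discusses earlier work and Section 3 defines the model. Section 4 describes the protocol. Section 5 gives its randomizer and error bounds. Section 6 presents the lower bound, and Section 7 concludes. The longer proofs are in the appendices.

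## 2 RELATED WORKS

### 2.1 Online Locally Private Protocols

Erlingsson et al. [2] use a tree of residues for streams with few changes. Ohrimenko, Wirth and Wu [3] improve the dependence on the number of changes by drawing correlated noise in advance. ExSub [1] obtains its correlations from sequential sampling. All three exploit sparsity. Denisov et al. [4] show that Gaussian factorization mechanisms can be made triangular and run online. This gives approximate privacy, with no general bound on memory.

### 2.2 Offline Locally Private Protocols

Duchi, Jordan and Wainwright [5] determine the rate for the Euclidean ball, and Asi et al. [6] attain it through random projections. Edmonds, Nikolov and Ullman [7] characterize non-interactive LDP for linear queries by factorization norms. Nikolov and Tang [8] treat unbiased estimation over arbitrary bounded domains. We use their parameter $\Gamma$ and its dual formula.

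### 2.3 Privacy under Memory Constraints

In the central model, Dvijotham et al. [9] give space-efficient factorizations for counting. Andersson and Yehudayoff [10] prove space lower bounds for online convolution. Dinur et al. [11] separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [12] do so unconditionally, by combining fingerprinting with a communication game. Their argument is the closest in spirit to our lower bound. We know of no earlier memory–error trade-off for local randomizers on general domains.

Bulánek et al. [13] combine factorizations with sketches for non-private point queries, with error proportional to the $\ell_1$-norm of the input. We need nearly unbiased answers at all timestamps within one privacy budget.

Several of our tools are classical: CountSketch [14], subsampling by magnitude [15], randomized telescoping sums [16], dyadic decomposition [17], and the complex Riesz product of Salem and Zygmund [18]. Our use of the van Trees inequality [19] follows Barnes, Chen and Özgür [20].

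## 3 BACKGROUND

Throughout, $T\ge2$ and $0<\epsilon\le1$, so $e^\epsilon-1\le2\epsilon$. We write $\lg$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm and $B_2$ for its unit ball. The vector $x_{\le t}$ is $x$ with the coordinates after $t$ set to zero. Information is measured in nats.

### 3.1 Protocols, Memory and Privacy

User $j\in[n]$ holds a stream $x_j$ in a known compact set $\mathcal X\subset\mathbb R^T$. Streams do not depend on the messages.

**Definition 3.1 (Online protocol with memory $M$).** A public board initially holds public coins $Z_0$, which include the server's coins. At timestamp $t$, user $j$ receives $x_{j,t}$ and holds a private state $S_{j,t-1}\in\{0,1\}^M$, where $S_{j,0}$ is fixed. The parties then write messages on the board, in an order determined by the board.

A user's messages and her new state $S_{j,t}$ may depend on the board, on $S_{j,t-1}$, on $x_{j,t}$, and on private coins tossed during this timestamp. Let $Z_t$ be everything written at timestamp $t$. The server's estimate $\hat\mu_t$ is a function of $Z_{\le t}=(Z_0,\dots,Z_t)$. The full transcript $Z$ takes finitely many values.

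An *offline* protocol has a single timestamp, at which each user receives her entire stream and after which all estimates are due. It has no memory restriction.

**Definition 3.2 (Local $\epsilon$-DP).** A protocol is $\epsilon$-LDP if replacing one user's stream by another member of $\mathcal X$ changes the probability of each transcript by a factor of at most $e^\epsilon$.

Users toss independent coins and communicate only through the board. Hence
$$\mathbb P[Z_{\le t}=z\mid x_1,\dots,x_n]=q_0(z)\prod_{j=1}^n q_j(z\mid x_j).\tag{1}$$
The same product form holds jointly with the users' state histories. Independent users thus remain independent given the board.

Fix one user and give the others independent random streams. Let $Q(z\mid x)$ be the probability of a transcript prefix $z$ when her stream is $x$. The preceding facts give two properties.

- **(P1)** $Q(z\mid x)\le e^\epsilon Q(z\mid x')$ for all $x,x'\in\mathcal X$.
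- **(P2)** Given her stream, her earlier states and $Z_{<t}$, the law of $(S_t,Z_t)$ depends only on $(S_{t-1},Z_{<t},x_t)$.

### 3.2 Mean Analytics and the Offline Benchmark

The risk of a protocol is $\sup_P\mathbb E\|\hat\mu-\mu(P)\|^2$. Here $P$ ranges over finitely supported distributions on $\mathcal X$, the streams are independent samples from $P$, and $\mu(P)$ is its mean. The quantities $\mathrm{Err}_{\rm off}$ and $\mathrm{Err}_M$ are the infima of the risk over the respective $\epsilon$-LDP protocols.

Define
$$\Gamma(\mathcal X)^2=\inf\{\operatorname{tr}\Sigma:\ \Sigma\succ0,\ \mathcal X\subseteq x^\circ+\Sigma^{1/2}B_2\text{ for some }x^\circ\}.$$
Nikolov and Tang [8, Section 2.5] prove that
$$\Gamma(\mathcal X)=\sup_P\operatorname{tr}\big(\operatorname{Cov}(P)^{1/2}\big),\tag{2}$$
where $P$ ranges over distributions on $\mathcal X$. By Carathéodory's theorem, finitely supported $P$ suffice. Appendix D derives the following benchmark by a standard argument.

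**Proposition 3.3.** *If $n\ge T^4/\epsilon^2$, then $\mathrm{Err}_{\rm off}(\mathcal X)=\Omega(\Gamma(\mathcal X)^2/(n\epsilon^2))$.*

## 4 THE PROTOCOL OF BOUNDED-MEMORY ONLINE ANALYTICS

Fix $\Sigma\succ0$ with $\mathcal X\subseteq x^\circ+\Sigma^{1/2}B_2$. Users can subtract $x^\circ$, so assume $x^\circ=0$. The protocol has four components. We describe them for one user, and different users have independent public coins.

**(1) Whitening.** We first choose the linear map that defines the residues. Appendix A proves the following lemma.

**Lemma 4.1 (Whitening with bounded prefixes).** *Let $B=\lfloor\lg T\rfloor+1$. There is an invertible lower triangular matrix $R$ with $(RR^\top)_{tt}=2\Sigma_{tt}$ such that $A=R^{-1}$ satisfies*
$$\|Ax\|\le1,\qquad\|Ax_{\le t}\|\le B\qquad\text{for all }x\in\mathcal X,\ t\in[T].$$

The residue vector is $y=Ax$. At timestamp $t$, the user can hold a linear sketch of $u^{(t)}=Ax_{\le t}$. Triangularity gives $u^{(t)}_t=y_t$. The later coordinates of $u^{(t)}$ differ from those of $y$, and the second bound keeps them from swamping the sketch.

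**(2) Level selection and sketching.** Small residues need a precise sketch, but can be inspected rarely. Fix an integer $\lambda\in[2,T]$. Let $\Lambda$ be the least odd integer above $C_0\ln(nT)$, for a large absolute constant $C_0$. Set
$$L=1+\Big\lceil\frac{\log T}{2\log\lambda}\Big\rceil,\qquad \eta_\ell=\lambda^{-\ell}\ \ (0\le\ell<L),\qquad\eta_L=\frac1{nT^2},$$
$$p_\ell=\min\{1,\Lambda^2\eta_{\ell-1}^2\}\quad(1\le\ell\le L).$$
The thresholds $\eta_\ell$ decrease. We also have $B,L\le\Lambda$, $L\le T$, $p_1=1$ and $T^{-3}\le p_L\le\Lambda^2/T$.

The public coins assign independent depths $N_t\in[L]$ to the timestamps, with $\mathbb P[N_t\ge\ell]=p_\ell$. Let $I_\ell=\{t:N_t\ge\ell\}$.

Level $\ell$ keeps a CountSketch of $u^{(t)}$ restricted to $I_\ell$, with $\Lambda$ rows and $128\Lambda^4\lambda^2$ buckets per row. Each row has its own public, independent, uniform buckets $b(k)$ and signs $\sigma(k)$, for $k\in[T]$. Bucket $b$ represents
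$$\sum_{k\in I_\ell:\,b(k)=b}\sigma(k)\,u^{(t)}_k .$$
At timestamp $t$, this sum grows by $x_t$ times the public coefficient $\sum_{k\in I_\ell:\,b(k)=b}\sigma(k)A_{kt}$. The user rounds each increment to the nearest multiple of $\eta_L/(2T)$.

For $\ell\le N_t$, she takes the median over the rows of $\sigma(t)$ times the content of bucket $b(t)$, and clips it to $[-1,1]$. Call the result $\tilde y_{t,\ell}$. She then computes
$$h_{t,0}=0,\qquad h_{t,\ell}=\tilde y_{t,\ell}\,\mathbf 1[|\tilde y_{t,\ell}|>\eta_\ell],\qquad\xi_{t,\ell}=h_{t,\ell}-h_{t,\ell-1}.$$
The corrections $\xi_{t,\ell}$ recover $y_t$ on average. Moreover, all levels together fit in a ball of constant radius, so they can share one privacy budget. Appendix B proves both facts.

**Lemma 4.2 (Corrections).** *Let $f=3TLe^{-\Lambda/8}$. For every $x\in\mathcal X$:*

*(a) $\big|\mathbb E\sum_{\ell\le N_t}\xi_{t,\ell}/p_\ell-y_t\big|\le\frac32\eta_L+2f$ for every $t$;*

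*(b) with probability at least $1-f$, $\ \sum_t\sum_{\ell\le N_t}\xi_{t,\ell}^2/p_\ell\le156$.*

**(3) Private reporting.** For each $\ell\le N_t$, the user forms $v_{t,\ell}=\xi_{t,\ell}/(13\sqrt{p_\ell})$. A budget counter accumulates the squares $v_{t,\ell}^2$, each rounded up to a multiple of $1/(16TL)$. A value that would take the counter above $1$ is *blocked*, meaning that it is replaced by zero. Thus $\|v\|\le1$ always.

She feeds each value to the sign mechanism of Section 5, with $\kappa=\epsilon/5$, and sends the resulting bit $z_{t,\ell}\in\{\pm1\}$ immediately.

**(4) Real-time answering.** The server computes
$$\hat y_t=\frac{13}{\kappa}\sum_{\ell\le N_t}\frac{z_{t,\ell}}{\sqrt{p_\ell}},\qquad\hat x_t=\sum_{k\le t}R_{tk}\hat y_k,$$
and publishes the average $\hat\mu_t$ of $\hat x_t$ over the users.

The sketch coefficients are independent of the data, so the server can compute and supply them. The user never stores $A$ or $R$.

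## 5 THE SIGN MECHANISM

### 5.1 Mechanism Design

**Definition 5.1 (Sign mechanism).** Let $\kappa=\epsilon/5$ and $\mathrm i=\sqrt{-1}$. On input $v\in\mathbb R^m$ with $\|v\|\le1$, output $z\in\{\pm1\}^m$ with probability
$$2^{-m}\Big(1+\kappa\operatorname{Im}\prod_{k=1}^m(1+\mathrm i z_kv_k)\Big).\tag{3}$$

The product has modulus $\prod_k(1+v_k^2)^{1/2}\le\sqrt e<2$, and its average over $z$ is $1$. So (3) is a probability distribution. It is $\epsilon$-LDP because $(1+2\kappa)/(1-2\kappa)\le e^\epsilon$.

The imaginary part contains only monomials of odd degree in $z$, and the coefficient of $z_k$ is $v_k$. Therefore
$$\mathbb Ez=\kappa v,\qquad\mathbb Ezz^\top=I.\tag{4}$$

### 5.2 Online Implementation

**Lemma 5.2.** *Distribution (3) can be sampled exactly with $O(\log(2m))$ bits of state, emitting $z_k$ as soon as $v_k$ arrives.*

*Proof.* Consider a reference chain with $w_0=1$. At step $k$, it draws a uniform sign $z_k$. It then obtains $w_k$ by unbiased randomized rounding of the real and imaginary parts of $w_{k-1}(1+\mathrm iz_kv_k)$ to adjacent multiples of $1/(10m)$. The sequence $w_k$ is a martingale. By induction,
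$$|w_k|\le\Big(1+\frac{k\sqrt2}{10m}\Big)\prod_{l\le k}(1+v_l^2)^{1/2}<2,$$
so $w_k$ takes $O(m^2)$ values.

The mechanism stores $w_{k-1}$. It draws $(z_k,w_k)$ with the reference transition probability multiplied by
$$\frac{1+\kappa\operatorname{Im}w_k}{1+\kappa\operatorname{Im}w_{k-1}}.$$
These probabilities are nonnegative, and they sum to one by the martingale property. Along a path, the factors telescope to $1+\kappa\operatorname{Im}w_m$. In the reference chain, $\mathbb E[w_m\mid z]=\prod_k(1+\mathrm iz_kv_k)$. Summing over the roundings gives (3). ∎

**Example.** For $\mathcal X=B_2$, apply the mechanism directly to $x$ and average $z/\kappa$. The estimator is unbiased, has MSE at most $25T/(n\epsilon^2)$, and needs $O(\log T)$ bits. This is the offline rate [5] once $n\epsilon^2\ge T$.

### 5.3 Estimating the Mean

Appendix C proves the next two statements.

**Theorem 5.3 (Mean squared error bound).** *Let $n\ge1$ and $M\ge C\ln^8(nT)$, and take $\lambda=\min\{T,\lfloor M^{1/16}\rfloor\}$. SketchSign is $\epsilon$-LDP, has memory $M$, and sends at most $L=O(1+\log T/\log M)$ bits per user per timestamp. For every $t$,*
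$$\mathbb E(\hat\mu_t-\mu_t)^2=O\Big(\frac{L\,\Sigma_{tt}}{n\epsilon^2}\Big).$$
*The bound also holds for fixed streams in $\mathcal X$, with $\mu$ their empirical mean.*

Choosing $\operatorname{tr}\Sigma$ close to $\Gamma^2$ and applying Proposition 3.3 proves Theorem 1.1(i). Taking $M$ large shows that real-time reporting alone costs a constant factor, and that $\mathrm{Err}_{\rm off}=O(\Gamma^2/(n\epsilon^2))$.

Small memory alone also costs a constant factor, by random projection as in [6].

**Proposition 5.4 (Delayed answers).** *If all estimates may wait until timestamp $T$, then $O(\log^2(nT))$ bits of memory suffice for risk $O(\Gamma^2/(n\epsilon^2))$.*

## 6 THE ERROR BARRIER OF BOUNDED MEMORY

**Nearly periodic streams.** Let $\mathcal X_T$ consist of all sums $x'+x''$ of the following form. The part $x'$ satisfies $\|x'\|\le2$. The part $x''$ has some period $r\in\{2,4,8,\dots\}$ with $r\le T$, and $\sum_{t\le r}(x''_t)^2\le1/\lg T$.

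Offline, this domain is as easy as a ball. Let $E_r$ be the $T\times r$ matrix that repeats a vector periodically. Let $G$ be the horizontal concatenation of $2I$ and all the matrices $E_r/\sqrt{\lg T}$. Then $2B_2\subseteq\mathcal X_T\subseteq(2GG^\top)^{1/2}B_2$. Each $E_r$ has squared Frobenius norm $T$, so
$$4T\le\Gamma(\mathcal X_T)^2\le10T.\tag{5}$$

**Limited reaction.** To report a departure from her pattern, a user must make her message depend on her current value. Without a record of the pattern, she also reveals it a little each time it repeats. The following lemma, proved in Appendix E, makes this quantitative.

Fix $a>0$, a period $r\le T$, a set $F'\subset[T]$, and values on $F'$. Let $\theta$ be uniform in $\{\pm1\}^r$, extended periodically. The stream $x(\theta)$ has the fixed values on $F'$ and equals $a\theta_t$ elsewhere. For $t\notin F'$, let $x^{t,\pm}(\theta)$ be this stream with coordinate $t$ overwritten by $\pm a$. For a prefix $z$ through timestamp $t$, put
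$$\delta_t(z)=\tfrac12\,\mathbb E_\theta\big[Q(z\mid x^{t,+}(\theta))-Q(z\mid x^{t,-}(\theta))\big].$$

**Lemma 6.1 (Limited reaction).** *If all these streams lie in the domain of an online $\epsilon$-LDP protocol with memory $M$, then*
$$\sum_{t\notin F'}\|\delta_t\|_1\le\frac{8(M+1)T}{r}+2\epsilon\sqrt T .$$

**Accumulation over periods.** Suppose the departures have the same amplitude as a pattern of period $r$. Privacy bounds the resulting likelihood score pointwise by about $\epsilon\sqrt r$. Lemma 6.1 bounds its mean absolute value by about $M/\sqrt r$. The scores of two periods that differ by a large power of $M$ are therefore almost orthogonal. Mixing $K$ such periods divides the Fisher information by $K$, and there is room for $K=\Theta(\log T/\log M)$ of them. Appendix F gives the proof.

**Theorem 6.2 (Memory lower bound).** *If $M\ge\max\{2,\lceil\lg T\rceil,1/\epsilon\}$ and $n\ge T^4/\epsilon^2$, then*
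$$\mathrm{Err}_M(\mathcal X_T)=\Omega\Big(\Big(1+\frac{\log T}{\log M}\Big)\frac T{n\epsilon^2}\Big).$$

By (5), Proposition 3.3 and Theorem 5.3, we have $\mathrm{Err}_{\rm off}(\mathcal X_T)=\Theta(T/(n\epsilon^2))$. This proves Theorem 1.1(ii).

## 7 CONCLUSION AND DISCUSSION

Under the conditions of Theorem 1.1, the worst-case price of reporting in real time with $M$ bits is $\Theta(1+\log T/\log M)$. The equality of online and offline rates found in [1] extends to every domain when memory is polynomial in $T$, and fails on nearly periodic streams otherwise.

**Discussion on the scope of the results.** We bound the state kept between timestamps, and assume exact arithmetic and sampling within a timestamp. We do not bound the server's cost of finding a good $\Sigma$. Supplying the coefficients takes $O(M)$ numbers per user per timestamp. The lower bound concerns information-theoretic pure LDP. We leave open the trade-off for large $\epsilon$, for $\epsilon\ll1/M$, and against biased offline protocols with small populations.

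## A PROOF OF THE WHITENING LEMMA

For $0\le i<B$, split $[T]$ into consecutive blocks of length $2^i$, the last possibly shorter. Let $\Sigma_i\succeq0$ be the corresponding block-diagonal part of $\Sigma$. Put
$$\Sigma'=\Sigma+\frac1B\sum_{i=0}^{B-1}\Sigma_i,$$
and let $\Sigma'=RR^\top$ be its Cholesky factorization. Then $\Sigma'_{tt}=2\Sigma_{tt}$.

We have $\|R^{-1}u\|\le b$ exactly when $\langle w,u\rangle^2\le b^2w^\top\Sigma'w$ for all $w$. Every $x\in\mathcal X$ satisfies $\langle w,x\rangle^2\le w^\top\Sigma w$. Hence $\|Ax\|\le1$.

The binary expansion of $t$ splits $[t]$ into at most $B$ blocks $J$, taken from distinct levels $i$. Let $w_J$ be $w$ with the coordinates outside $J$ set to zero. Then
$$\langle w,x_{\le t}\rangle^2\le B\sum_J\langle w_J,x\rangle^2\le B\sum_Jw_J^\top\Sigma w_J\le B\sum_iw^\top\Sigma_iw\le B^2w^\top\Sigma'w.$$
So $\|Ax_{\le t}\|\le B$. ∎

## B PROOF OF THE BOUNDS ON CORRECTIONS

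For the analysis, define $\tilde y_{t,\ell}$, $h_{t,\ell}$ and $\xi_{t,\ell}$ for every $\ell$ as the values obtained when $N_t$ is reset to $L$. They are independent of $N_t$. For $\ell\le N_t$ they equal the computed values, because the reset leaves $I_1,\dots,I_\ell$ unchanged.

We use the following Chernoff bound. A sum of independent variables in $[0,b]$, with mean at most $\nu$, exceeds $2\nu$ with probability at most $e^{-\nu/(3b)}$.

**Sketch accuracy.** Fix $t$ and $\ell$, and write $u=u^{(t)}$. Let
$$W=\sum_{k\in I_\ell\setminus\{t\}}\min\{1,u_k^2/\eta_\ell^2\},\qquad\nu=\Lambda^4\lambda^2.$$
For $\ell<L$ we have $\mathbb EW\le p_\ell B^2/\eta_\ell^2\le\nu$. For $\ell=L$ we have $\mathbb EW\le p_LT\le\nu$. So $W\le2\nu$ except with probability $e^{-\Lambda/3}$.

Condition on such a set $I_\ell$, and consider one row before rounding. Apply a union bound to collisions of $t$ with coordinates of magnitude above $\eta_\ell$. Apply Chebyshev's inequality to the signed sum of the remaining colliding coordinates. Together they show that the row errs by more than $\eta_\ell/4$ with probability at most $16W/(128\nu)\le1/4$.

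By Hoeffding's inequality, a majority of the rows are accurate except with probability $e^{-\Lambda/8}$. Rounding adds at most $\eta_L/4$. Clipping cannot increase the error, since $|y_t|\le1$. Thus the event
$$\mathcal G=\{|\tilde y_{t,\ell}-y_t|\le\eta_\ell/2\text{ for all }t\in[T],\ \ell\in[L]\}$$
fails with probability at most $2TLe^{-\Lambda/8}$.

On $\mathcal G$, if $h_{t,\ell}=0$ then $|y_t|\le\frac32\eta_\ell$. If $h_{t,\ell}\ne0$ then $|y_t|>\eta_\ell/2$. In both cases, and also for $\ell=0$,
$$|h_{t,\ell}-y_t|\le\min\{|y_t|,\tfrac32\eta_\ell\}.\tag{6}$$

**Part (a).** Independence from $N_t$ gives
$$\mathbb E\sum_{\ell\le N_t}\xi_{t,\ell}/p_\ell=\sum_{\ell=1}^L\mathbb E\xi_{t,\ell}=\mathbb Eh_{t,L}.$$
Now use (6) on $\mathcal G$, and $|h_{t,L}-y_t|\le2$ elsewhere.

**Part (b).** On $\mathcal G$, both $h_{t,\ell}$ and $h_{t,\ell-1}$ vanish when $|y_t|\le\eta_\ell/2$. With (6), this bounds $|\xi_{t,\ell}|$ by the deterministic number
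$$\bar\xi_{t,\ell}=\min\{2|y_t|,3\eta_{\ell-1}\}\,\mathbf 1[|y_t|>\eta_\ell/2].$$
If these numbers are not all zero, let $\ell^*$ be the first level with $\bar\xi_{t,\ell^*}\ne0$. Then
$$\sum_\ell\bar\xi_{t,\ell}^2\le4y_t^2+9\sum_{\ell>\ell^*}\eta_{\ell-1}^2\le4y_t^2+12\eta_{\ell^*}^2\le52y_t^2 .$$
Since $\|y\|\le1$, the levels with $p_\ell=1$ contribute at most $52$ to the sum in (b).

On $\mathcal G$, the other levels contribute at most $\sum_tX_t$, where
$$X_t=\sum_{\ell\le N_t:\ p_\ell<1}\bar\xi_{t,\ell}^2/p_\ell .$$
The $X_t$ are independent, each is at most $9L/\Lambda^2\le9/\Lambda$, and their sum has mean at most $52$. The sum therefore exceeds $104$ with probability at most $e^{-\Lambda}$. Adding the failure probabilities proves (b). ∎

## C PROOF OF THE MSE BOUNDS

**Proof of Theorem 5.3.**

*Privacy.* Given the public coins, the reporting times are fixed, and $v$ is a deterministic function of $x$ with $\|v\|\le1$. The guarantee of Section 5.1 therefore covers all of the user's messages.

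*Memory.* There are $128L\Lambda^5\lambda^2$ sketch counters. Each has magnitude at most $B\sqrt T+1$, so it takes $O(\Lambda)$ bits. The budget counter and the sign mechanism take $O(\Lambda)$ further bits. The total is $O(\Lambda^7\lambda^2)=O(\Lambda^7M^{1/8})$. For large $C$, this is at most $M$, and $\lambda\ge2$.

*Second moment.* Apply (4) conditionally on the public coins. Since $\mathbb E\sum_{\ell\le N_t}1/p_\ell=L$, we get $\mathbb E\hat y\hat y^\top=(13/\kappa)^2L\,I$. Hence $\mathbb E\hat x_t^2=2(13/\kappa)^2L\Sigma_{tt}$.

*Bias.* Given the public coins, the mean of $\hat y_t$ is $\sum_{\ell\le N_t}\xi_{t,\ell}/p_\ell$ with the blocked terms omitted. Since $156/169+1/16<1$, Lemma 4.2(b) shows that blocking occurs with probability at most $f$. Each term has magnitude at most $2T^3$. So, for large $C_0$,
$$|\mathbb E\hat y_t-y_t|\le\tfrac32\eta_L+2f+2LT^3f\le2\eta_L .$$
It follows that $\|\mathbb E\hat y-y\|^2\le1/n$. By Cauchy–Schwarz, $(\mathbb E\hat x_t-x_t)^2\le2\Sigma_{tt}/n$ for every $x\in\mathcal X$.

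The users' estimates are independent, for sampled streams and for fixed ones. Adding the variance and the squared bias of their average gives
$$\mathbb E(\hat\mu_t-\mu_t)^2\le\frac{2(13/\kappa)^2L\Sigma_{tt}+2\Sigma_{tt}}n .\qquad∎$$

**Proof of Proposition 5.4.** Draw public uniform vectors $g_1,\dots,g_\Lambda\in\{\pm1\}^T$. The user maintains the sums $\langle g_i,u^{(t)}\rangle$ with the rounding of Section 4, in $O(\Lambda^2)$ bits. At timestamp $T$, she divides them by $2\sqrt\Lambda$ to obtain $v$. She replaces $v$ by zero if $\|v\|>1$, and applies the sign mechanism.

The variables $\langle g_i,y\rangle$ are independent and $1$-subgaussian. By Bernstein's inequality, their mean square is at most $2$ except with probability $e^{-\Omega(\Lambda)}$. Outside that event, $v$ is not replaced.

The estimate $\hat y=\frac2{\kappa\sqrt\Lambda}\sum_iz_ig_i$ satisfies $\mathbb E\hat y\hat y^\top=4I/\kappa^2$. Since $\mathbb E[\langle g_i,y\rangle g_i]=y$, each coordinate has bias at most $\eta_L/4+(\sqrt T+1)e^{-\Omega(\Lambda)}\le2\eta_L$. Conclude as above. ∎

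## D PROOF OF THE OFFLINE LOWER BOUND

Both lower bounds use the following setting. A latent variable $\omega$ has a finitely supported law $P_0$ and determines a stream $x(\omega)\in\mathcal X$. The functions $\psi_1,\dots,\psi_m$, with $m\le T$, have mean zero under $P_0$ and satisfy $\sum_k|\psi_k|\le\Psi$. For $\|\gamma\|_\infty\le1/(2\Psi)$, let $P_\gamma=(1+\sum_k\gamma_k\psi_k)P_0$. Let $Z^{(k)}$ be the transcript through some fixed timestamp, which may depend on $k$.

**Lemma D.1.** *Suppose that for every user $j$, when $\omega_j\sim P_0$ and the others independently follow any $P_\gamma$,*
$$\sum_k\mathbb E\big[\mathbb E[\psi_k(\omega_j)\mid Z^{(k)}]^2\big]\le J.$$
*Then, for all estimators $\hat\gamma_k(Z^{(k)})$ and weights $c_k\ge0$, with all users drawn from $P_\gamma$,*
$$\sup_\gamma\sum_kc_k^2\,\mathbb E(\hat\gamma_k-\gamma_k)^2\ge\frac{(\sum_kc_k)^2}{2nJ+4\pi^2T\Psi^2}.$$

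*Proof.* Fix $k$ and apply (1) to $Z^{(k)}$. Write $\bar q_j=\mathbb E_{P_\gamma}q_j(z\mid x(\omega))$ and $\dot q_j=\mathbb E_{P_0}[\psi_k\,q_j(z\mid x(\omega))]$. The score for $\gamma_k$ is $\sum_j\dot q_j/\bar q_j$.

For $i\ne j$, the expected product of the two corresponding summands is
$$\sum_zq_0\,\dot q_i\dot q_j\prod_{l\ne i,j}\bar q_l=(\mathbb E_{P_0}\psi_k)^2=0,$$
because transcript probabilities sum to one for every input. Also, $\bar q_j\ge\frac12\mathbb E_{P_0}q_j$. So the second moment of summand $j$ is at most twice the $k$-th term in the hypothesis. The Fisher informations $\mathcal I_k$ of $Z^{(k)}$ about $\gamma_k$ therefore satisfy $\sum_k\mathcal I_k(\gamma)\le2nJ$.

Give the coordinates of $\gamma$ independent priors with density $h^{-1}\cos^2(\pi\gamma_k/2h)$ on $[-h,h]$, where $h=1/(2\Psi)$. The van Trees inequality [19] says that a scalar Bayes risk is at least the reciprocal of the sum of the mean Fisher information and the prior information. Here the prior information is $\pi^2/h^2$. Applying the inequality conditionally on the other coordinates, and then Jensen's inequality, gives
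$$\mathbb E(\hat\gamma_k-\gamma_k)^2\ge\frac1{\mathbb E\mathcal I_k+4\pi^2\Psi^2}.$$
Multiply by $c_k^2$, sum, and use Cauchy–Schwarz. ∎

**Proof of Proposition 3.3.** Assume $\Gamma>0$. By (2), choose a finitely supported $P_0$ with $\operatorname{tr}\operatorname{Cov}(P_0)^{1/2}\ge3\Gamma/4$. Let $\mu_0$ be its mean. Let its covariance have orthonormal eigenvectors $w_k$ with eigenvalues $c_k^2$. Keep the indices with $c_k\ge\Gamma/(4T)$. Their $c_k$ sum to at least $\Gamma/2$.

The functions $\psi_k(x)=\langle w_k,x-\mu_0\rangle/c_k$ are centered and orthonormal under $P_0$. The diameter of $\mathcal X$ is at most $2\Gamma$, so we may take $\Psi=8T^{3/2}$.

For a full transcript $z$, let $\phi_z(x)=Q(z\mid x)/\mathbb E_{P_0}Q(z\mid x)-1$. By (P1), $|\phi_z|\le2\epsilon$. Since $\mathbb E[\psi_k\mid Z=z]=\mathbb E_{P_0}[\psi_k\phi_z]$, Bessel's inequality allows $J=4\epsilon^2$.

Finally, $\langle w_k,\mu(P_\gamma)-\mu_0\rangle=c_k\gamma_k$. By Lemma D.1, the risk is at least $(\Gamma/2)^2/(8n\epsilon^2+256\pi^2T^4)$. ∎

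## E PROOF OF THE LIMITED REACTION LEMMA

Run the protocol with the user's stream equal to $x(\theta)$. By (P1), all streams in the domain give transcripts with the same support. For $t\notin F'$, let
$$D_t=\operatorname{sgn}\delta_t(Z_{\le t})-\mathbb E[\operatorname{sgn}\delta_t(Z_{\le t})\mid Z_{<t}].$$
Let $D_t=0$ for $t\in F'$. These are martingale differences with $\mathbb ED_t^2\le1$.

Overwriting coordinate $t$ does not affect $Z_{<t}$. So $\delta_t$ sums to zero against every function of $z_{<t}$, and
$$\|\delta_t\|_1=\sum_z\delta_t(z)D_t(z).\tag{7}$$

**Step 1: privacy limits correlation with the pattern.** By (P1), the law of $(\theta,Z)$ has density in $[e^{-\epsilon},e^\epsilon]$ with respect to the product of its marginals. In particular, $I(\theta;Z)\le1$.

Under the product law, $\sum_tD_t\theta_t$ has mean zero. Its second moment is at most $T$, since the $D_t$ are orthogonal. The density is within $2\epsilon$ of $1$, so under the true law
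$$\mathbb E\sum_tD_t\theta_t\le2\epsilon\sqrt T.\tag{8}$$

**Step 2: reaction forces correlation.** Split $[T]$ into at most $2T/r$ consecutive windows of length at most $r$. Fix a window $(\tau,\tau']$. Its pattern bits are independent. For $t$ in the window, put
$$U_t=(S_\tau,Z_{\le\tau},\theta_{\tau+1},\dots,\theta_{t-1}),\qquad H_t=(U_t,Z_{<t}).$$
By (P2), given $U_t$, the pair $(Z_{<t},S_{t-1})$ is independent of $\theta$. This has two consequences. First,
$$\bar\theta_t:=\mathbb E[\theta_t\mid H_t]=\mathbb E[\theta_t\mid U_t].$$
Second, $S_{t-1}$ is independent of $\theta_t$ given $H_t$.

Let $t\notin F'$. For $\sigma=\pm1$, consider the conditional mean of $D_t$ given $H_t$ when the user is fed $a\sigma$ at timestamp $t$. Write it as $\alpha_t+\beta_t\sigma$, where $\alpha_t$ and $\beta_t$ are functions of $H_t$. Then $|\beta_t|\le1$, and (7) says that $\|\delta_t\|_1=\mathbb E\beta_t$.

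By the second consequence and (P2), the actual run satisfies $\mathbb E[D_t\mid H_t,\theta_t]=\alpha_t+\beta_t\theta_t$. Set $\bar D_t=\mathbb E[D_t\mid H_t]=\alpha_t+\beta_t\bar\theta_t$. Then
$$\mathbb E[D_t\theta_t\mid H_t]=\alpha_t\bar\theta_t+\beta_t=\bar D_t\bar\theta_t+\beta_t(1-\bar\theta_t^2).$$
Rearranging and taking expectations gives
$$\|\delta_t\|_1\le\mathbb E[D_t\theta_t]+\tfrac12\mathbb E\bar D_t^2+\tfrac32\mathbb E\bar\theta_t^2.\tag{9}$$

**Step 3: memory limits the last two terms.** The sums in this step run over the window. Pinsker's inequality and the chain rule give
$$\sum_t\mathbb E\bar\theta_t^2\le2\sum_tI(\theta_t;U_t)=2I(\theta_{\tau+1},\dots,\theta_{\tau'};S_\tau,Z_{\le\tau})\le2(M+1).$$
The last step uses $I(\theta;Z)\le1$ and the fact that $S_\tau$ has entropy at most $M$.

Next, $\bar D_t$ is the difference between the means of a $[-1,1]$-valued function of $Z_{\le t}$ given $H_t$ and given $Z_{<t}$. The same tools give
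$$\sum_t\mathbb E\bar D_t^2\le2\sum_tI(Z_t;S_\tau,\theta\mid Z_{<t})=2I(Z_{\tau+1},\dots,Z_{\tau'};S_\tau,\theta\mid Z_{\le\tau})\le2(M+1).$$

The last two terms of (9) thus sum to at most $4(M+1)$ in each window. Summing over the windows and using (8) proves the lemma. ∎

## F PROOF OF THE MEMORY LOWER BOUND

Let $\rho$ be the power of two in $[M^8,2M^8)$, and let $K=\lfloor\lg T/(2\lg\rho)\rfloor$. Then $\max\{K,1\}=\Omega(1+\log T/\log M)$. If $K=0$, the theorem follows from Proposition 3.3 and (5).

Assume $K\ge1$, so that $T\ge2^{16}$. For $k\in[K]$, put
$$r_k=\rho^k\le\sqrt T,\qquad s_k=r_k\lceil\lg T\rceil\le T/2,\qquad a_k=s_k^{-1/2}.$$

**The hard distribution.** Under $P_0$, draw a uniform $k\in[K]$. Then independently draw a uniform $r_k$-periodic sign pattern $\theta$, a uniform $s_k$-subset $F\subset[T]$, and uniform signs $g_1,\dots,g_T$. Set
$$x_t=\begin{cases}a_kg_t,&t\in F,\\a_k\theta_t,&t\notin F,\end{cases}\qquad\qquad\psi_t=\frac T{\sqrt{s_k}}\,g_t\,\mathbf 1[t\in F].$$
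We have $r_ka_k^2\le1/\lg T$. Changing at most $s_k$ signs of $a_k\theta$ moves it by at most $2$ in norm. So this stream, and every stream used below, lies in $\mathcal X_T$.

Under $P_0$, both $x_t$ and $\psi_t$ have mean zero, and $\mathbb E[\psi_tx_{t'}]=\mathbf 1[t=t']$. Hence $\mu(P_\gamma)=\gamma$. We apply Lemma D.1 with $Z^{(t)}=Z_{\le t}$, unit weights and $\Psi=T^{3/2}$. It remains to bound $J$.

**Three bounds on the scores.** Fix a user and the laws of the others. Let $\bar Q(z)=\mathbb E_{P_0}Q(z\mid x)$. For a prefix $z$ through timestamp $t$, define
$$V_{t,k}(z)=\frac{\mathbb E[\psi_tQ(z\mid x)\mid k]}{\bar Q(z)}=\sqrt{s_k}\;\frac{\mathbb E[g_tQ(z\mid x)\mid k,\ t\in F]}{\bar Q(z)}.$$
Then $\mathbb E[\psi_t\mid Z_{\le t}]=\frac1K\sum_kV_{t,k}$. Expectations of $V_{t,k}$ below are under $\bar Q$.

*Pointwise bound.* The sign $g_t$ is centered, and $|Q/\bar Q-1|\le2\epsilon$ by (P1). So
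$$|V_{t,k}|\le2\epsilon\sqrt{s_k}.\tag{10}$$

*Second moment.* Given $k$, the functions $\psi_t/\sqrt T$ are centered and orthonormal. Define $\tilde V_{t,k}$ like $V_{t,k}$, but from the full transcript. Bessel's inequality gives $\sum_t\tilde V_{t,k}^2\le4\epsilon^2T$. Since $V_{t,k}=\mathbb E[\tilde V_{t,k}\mid Z_{\le t}]$, Jensen's inequality gives
$$\sum_t\mathbb EV_{t,k}^2\le4\epsilon^2T.\tag{11}$$

*First moment.* Let $F'$ be a uniform $(s_k-1)$-subset of $[T]$, carrying the values $a_kg_{t'}$ for $t'\in F'$. Let $\delta_t$ be as in Lemma 6.1, with period $r_k$ and amplitude $a_k$. The law of $F\setminus\{t\}$ given $t\in F$ equals the law of $F'$ given $t\notin F'$. Therefore
$$\bar Q\,V_{t,k}=\sqrt{s_k}\;\mathbb E_{F',g}[\delta_t\mid t\notin F'].$$
The event $t\notin F'$ has probability at least $1/2$. Since $r_k\le\sqrt T$, the bound of Lemma 6.1 is at most $18MT/r_k$. Hence
$$\sum_t\mathbb E|V_{t,k}|\le2\sqrt{s_k}\;\mathbb E_{F',g}\sum_{t\notin F'}\|\delta_t\|_1\le\frac{36MT\sqrt{s_k}}{r_k}.\tag{12}$$

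**Near-orthogonality.** For $k<k'$, apply (10) to $k$ and (12) to $k'$:
$$\sum_t\mathbb E|V_{t,k}V_{t,k'}|\le72\,\epsilon MT\lceil\lg T\rceil\sqrt{\frac{r_k}{r_{k'}}}\le\frac{72\,\epsilon T}{M^2}\le\frac{72\,\epsilon^2T}K .$$
Here we used $\sqrt\rho\ge M^4$, and that each of $\lceil\lg T\rceil$, $1/\epsilon$ and $K$ is at most $M$. Together with (11), this gives
$$\sum_t\mathbb E\Big(\frac1K\sum_kV_{t,k}\Big)^2\le\frac{76\,\epsilon^2T}K=:J.$$

Finally, $T^4\le n\epsilon^2\le n\epsilon^2T/K$. Lemma D.1 shows that every online $\epsilon$-LDP protocol with memory $M$ has risk at least
$$\frac{T^2}{152\,n\epsilon^2T/K+4\pi^2T^4}\ge\frac{KT}{192\,n\epsilon^2}.\qquad∎$$
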